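\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\RLP}{R_{LP}}
\newcommand{\CSM}{C_{SM}}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{An LP that achieves 94\% of the secret-message capacity of erasure
networks with feedback, deterministic relays and one wiretapped edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study secret message transmission over a directed network of packet erasure channels with public state feedback, where only the source has private randomness and an eavesdropper listens to one unknown edge. We give a linear program (LP) of polynomial size whose value is achievable with strong secrecy and is at least $1-(1+\sqrt[3]{4})^{-3}>0.942$ times the capacity, for every topology and all erasure probabilities. The two main LPs of Papadopoulos, Czap and Fragouli for this problem never give a higher rate, and on some networks they give at most half of the capacity. The constant is the best possible for our LP if packet lengths may differ between edges. With equal packet lengths it cannot be raised above $17/18$.
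\end{abstract}

\section{Introduction}

Alice has a message for Bob, and reaches him through relays joined by packet erasure channels. After each transmission the receiver announces publicly whether the packet arrived. An eavesdropper, Eve, listens to one edge, where she suffers erasures independent of the receiver's. The legitimate nodes know neither her location nor which packets she hears. Alice is the only node that can generate private randomness.

Papadopoulos, Czap and Fragouli \cite{PCF} gave two LPs that yield secure rates for this problem on any acyclic network. Their Algo~1 has polynomial size and uses an end-to-end key. Their Algo~2 adds link-by-link keys and has a variable for every path. They showed that Algo~1 is optimal for two parallel edges and Algo~2 for a line. They also noted that the LPs are suboptimal in general, without bounding the loss.

We give an LP of polynomial size, Algo~K, whose value $\RLP$ is close to the secret-message capacity $\CSM$ on every network in this model:
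\[
0.942\,\CSM\le \RLP\le \CSM .
\]
In particular, the capacity can be approximated within $6\%$ in polynomial time. For comparison, Algo~1 can achieve an arbitrarily small fraction of the capacity, Algo~2 can lose half of it, and neither ever exceeds $\RLP$. The bounds above hold over every fixed finite field, and they allow cycles and unequal packet lengths.

The proof has three parts. The first is a scheme in which the relays mix all their packets and Alice steers Bob's output to the message. The second is an outer bound for arbitrary networks, which differs from the LP in one family of constraints. The third turns any point of the outer bound into a point of the LP at a small loss in rate.

Algo~K is exactly optimal on a class that contains lines, parallel edges, and all series connections of bundles of parallel edges. It is not always optimal, and we do not determine the exact capacity of a general network. We do determine its worst-case ratio when packet lengths are arbitrary, and triangle networks approach that ratio.

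Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:algo} presents the LP and the results, and Section~\ref{sec:eval} gives examples. The longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Cai and Yeung \cite{CY} solved the problem for error-free edges of unit capacity. For unequal capacities, Cui, Ho and Kliewer \cite{CHK} proved NP-hardness when the number of wiretapped edges is part of the input. If relays may generate randomness, one wiretapped edge already makes the problem as hard as multiple-unicast network coding \cite{HHLK}.

With erasures and feedback, the capacity is known for a single channel \cite{ITW11}, for parallel edges, the V-network and the triangle \cite{ITW13,triangle,three}, for the line \cite{line}, and for three small networks with two sessions \cite{ACF}. For networks whose edges have identical parameters, \cite{SNC} gives schemes and outer bounds that meet in special cases. The LPs of \cite{PCF} allow arbitrary parameters. We know of no earlier published guarantee relative to capacity that covers all topologies and all erasure probabilities.

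Several of our tools come from earlier work. Source precoding that cancels keys inside an error-free network, certified by auxiliary flows, is Strategy~1 of \cite{CHK}. The trade-off on one edge between repeating packets and sending new combinations, and the corresponding entropy inequalities, are developed in \cite{ITW13,line}. We also use random linear network coding \cite{Ho}, a union bound over cuts in the style of \cite{ACLY,Dana}, and coset coding \cite{OW}. The contributions here are a precoding that works when erasures are learned only causally, the outer bound for general networks, and the comparison of the two bounds.

\section{System Model and Notation}\label{sec:model}

The network is a finite directed graph $(\V,\E)$ without loops, with source $s$ (Alice) and destination $d$ (Bob). Parallel edges and cycles are allowed. In slot $i$, edge $e=(u,v)$ carries a packet $X_{ei}\in\F_q^{L_e}$. Node $v$ observes $Y_{ei}$, which is an erasure with probability $\delta_e$ and equals $X_{ei}$ otherwise. If Eve is on $e$, she observes $Z_{ei}$, defined in the same way with erasure probability $\varepsilon_e$. All erasures are independent. Before slot $i$, everyone knows the erasure pattern $S^{i-1}$ of the legitimate receivers.

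Alice's packets in slot $i$ are functions of a uniform message $W$, her unlimited private randomness $U_0$, and $S^{i-1}$. The packets of any other node are functions of its earlier observations and $S^{i-1}$. Alice can therefore compute every packet in the network, so we assume that no edge enters $s$. We also assume $\delta_e<1$, since an edge with $\delta_e=1$ delivers nothing.

Logarithms are to base $q$, and rates are in symbols per slot. The setting of Algo~1 and Algo~2 in \cite{PCF} is the acyclic case with a common packet length, which is normalized to one. There $\varepsilon_e$ is written $\delta_{eE}$.

\smallskip\noindent\textbf{Definition.}
A rate $R$ is achievable if there are codes of length $n\to\infty$ with $H(W)/n\to R$ such that Bob's error probability tends to zero and
\[
\max_{e\in\E} I(W;Z_e^nS^n)\to0 .
\]
The capacity $\CSM$ is the supremum of the achievable rates.
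\smallskip

Let $\Omega$ be the array of all erasure indicators, including those that Eve would have on each edge. It is independent of $(W,U_0)$. The sequence $Z_e^n$ reveals Eve's indicators on $e$, and her indicators on other edges are independent of $(W,Z_e^n,S^n)$. Hence
\begin{equation}
I(W;Z_e^nS^n)=I(W;Z_e^n\mid\Omega).\label{eq:omega}
\end{equation}

Each edge has three constants:
\[
\alpha_e=\frac{\varepsilon_e(1-\delta_e)}{1-\delta_e\varepsilon_e},\qquad
\gamma_e=\frac{\delta_e(1-\varepsilon_e)}{1-\delta_e},\qquad
c_e=\varepsilon_e-\alpha_e=\alpha_e\gamma_e .
\]
They satisfy $(1+\gamma_e)(1-\delta_e)=1-\delta_e\varepsilon_e$ and $(1-\alpha_e)(1-\delta_e\varepsilon_e)=1-\varepsilon_e$. We have $c_e>0$ exactly when $\delta_e>0$ and $0<\varepsilon_e<1$.

The letter $B$ always denotes a subset of $\V\setminus\{s\}$. An edge $(u,v)$ \emph{enters} $B$ if $u\notin B$ and $v\in B$. For a vector $x$ on the edges, $x(B)$ is the sum of $x_e$ over the edges entering $B$. We write $I_v$ and $O_v$ for the incoming and outgoing edges of $v$, and $x^+=\max\{x,0\}$.

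\section{Key-Cancellation Algorithm}\label{sec:algo}

\paragraph*{Broad approach}
In \cite{PCF}, a key is removed either at the next hop or by Bob. In our scheme it may cancel anywhere. Every relay sends random linear combinations of everything it has received, and Bob applies a fixed linear map to his packets. Alice chooses her packets at random, subject to this map returning the message. The LP decides how much each edge carries, and in which mode.

\subsection{Scheme Description and Algo K LP}

\paragraph*{Transmission modes}
In \emph{ARQ mode} a packet is repeated until it is delivered. Eve misses all its copies with probability $\alpha_e$. In \emph{fresh mode} every transmission carries a new packet. Eve then misses a delivered packet with probability $\varepsilon_e$, and hears on average $\gamma_e$ undelivered packets for each delivered one.

\paragraph*{Edge constraints}
The scheme runs in rounds of two phases. In the \emph{mixing phase}, edge $e$ delivers rate $k_e$ in fresh mode and rate $r_e$ in ARQ mode. In the \emph{steering phase} it delivers rate $m_e$ in ARQ mode, where $m$ is an $s$--$d$ flow of value $R$. The total $y_e=m_e+r_e+k_e$ is at most $L_e(1-\delta_e)$.

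\paragraph*{Security constraints}
On edge $e$, Eve hears delivered packets at rate $w_e$, and distinct packets at total rate $z_e$, where
\begin{equation}
w_e=(1-\alpha_e)y_e-c_ek_e,\qquad
z_e=w_e+\gamma_ek_e=(1-\alpha_e)(y_e+\gamma_ek_e).\label{eq:wz}
\end{equation}
For each node $v\ne s$, an auxiliary flow $f^v\le y$ certifies that the network can bring rate $p_v$ to $v$ in addition to rate $R$ to Bob. For $e=(u,v)$ we require $w_e\le p_v$ and, unless $u=s$, $z_e\le p_u$.

\medskip\noindent\hrulefill\\
\textbf{Algo K.} Maximize $R$ over nonnegative $R,m_e,r_e,k_e,y_e,p_v,f^v_e$, with $w_e,z_e$ given by \eqref{eq:wz}, subject to
\begin{align*}
y_e=m_e+r_e+k_e&\le L_e(1-\delta_e) &&\forall e,\\
\textstyle\sum_{e\in I_x}m_e-\sum_{e\in O_x}m_e&=R\,\ind{x=d} &&\forall x\ne s,\\
\textstyle\sum_{e\in I_x}f^v_e-\sum_{e\in O_x}f^v_e&=R\,\ind{x=d}+p_v\ind{x=v} &&\forall x\ne s,\ v\ne s,\\
f^v_e&\le y_e &&\forall e,\ v\ne s,\\
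w_e&\le p_v &&\forall e=(u,v),\\
z_e&\le p_u &&\forall e=(u,v),\ u\ne s.
\end{align*}
\noindent\hrulefill\medskip

The LP has $O(|\V||\E|)$ variables. We denote its value by $\RLP$.

\subsection{Discussion}

\paragraph*{Why steering uses ARQ}
To steer Bob's output, Alice must know how it depends on her packets. In fresh mode this dependence is settled only by the erasures. In ARQ mode it is known in advance. The fresh transmissions of a round therefore come first, and Alice corrects for their outcome afterwards.

\paragraph*{Why there are many rounds}
Packets from one steering phase serve as randomness in later mixing phases. This lets the auxiliary flows use the whole rate $y_e$, as they do in the outer bound below.

\subsection{Analysis}

Let $\Lambda=(1+\sqrt[3]{4})^3=17.32\ldots$, so that $1-1/\Lambda=0.9422\ldots$.

\begin{theorem}\label{thm:main}
For every network of Section~\ref{sec:model} (one wiretapped edge, private randomness only at the source),
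\[
\Bigl(1-\frac1\Lambda\Bigr)\CSM\le\RLP\le\CSM .
\]
Moreover, $\RLP\ge 2\CSM/(2+\max_ec_e)$.
\end{theorem}

Appendix~A proves that $\RLP$ is achievable. Appendices~C and~D derive the lower bounds on $\RLP$ from Theorem~\ref{thm:outer} below.

\paragraph*{Cut form of the LP}
A \emph{triple} is a choice of $(R,y,k)$ with $R\ge0$ and $0\le k_e\le y_e\le L_e(1-\delta_e)$ for all $e$. Its \emph{surplus} at $B$ is
\[
\sigma(B)=y(B)-R\,\ind{d\in B}.
\]

\begin{lemma}\label{lem:cut}
A triple extends to a feasible point of Algo~K if and only if, for all $B$ and all $e=(u,v)$,
\begin{align}
z_e&\le\sigma(B) &&\text{if }u\in B,\tag{C1}\\
w_e&\le\sigma(B) &&\text{if }v\in B,\tag{C2}\\
k(B)&\le\sigma(B) &&\text{if }d\in B.\tag{C3}
\end{align}
Given (C1), condition (C2) needs to be checked only when $d\in B$ and $e$ enters $B$.
\end{lemma}
\begin{IEEEproof}
By max-flow min-cut, (C3) holds exactly when there is a flow $m\le y-k$ of value $R$. It implies $\sigma(B)\ge0$ for all $B$. Given this, the same theorem shows that $f^v$ exists exactly when $p_v\le\min_{B\ni v}\sigma(B)$. Eliminating the $p_v$ gives (C1) and (C2).

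For the last claim, let $v\in B$. If $u\in B$, then $w_e\le z_e\le\sigma(B)$. If $u,d\notin B$, then $w_e\le y_e\le\sigma(B)$.
\end{IEEEproof}

\paragraph*{Outer bound}
Every code obeys (C1), (C2) and a weaker form of (C3). The proof is in Appendix~B.

\begin{theorem}\label{thm:outer}
For every network of Section~\ref{sec:model} there is a triple with $R=\CSM$ that satisfies (C1), (C2) and the following condition. For each $B\ni d$ there are numbers $\kappa^B_e\ge0$, indexed by the edges entering $B$, such that
\begin{equation}
\sum_e\kappa_e^B\le\sigma(B),\qquad
z_e\le\sigma(B)+\gamma_e\kappa^B_e\quad\text{for all $e$ entering $B$}.\tag{C3$'$}
\end{equation}
\end{theorem}

A point of Algo~K satisfies (C3$'$) with $\kappa^B=k$. The outer bound is more generous because $\kappa^B$ may depend on the cut.

\paragraph*{Cases of exact optimality}
On the following networks this extra freedom gives nothing (Appendix~C).

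\begin{theorem}\label{thm:exact}
Suppose that in every inclusion-minimal set of edges separating $s$ from $d$, the edges with $c_e>0$ all end at the same node. Then $\RLP=\CSM$.
\end{theorem}

The hypothesis holds for lines and parallel edges, whose capacities were known \cite{line,three}. It also holds for any series connection of bundles of parallel edges, and for any topology in which only edges into Bob have $\delta_e>0$.

\paragraph*{Tightness}
The loss in Theorem~\ref{thm:main} does occur (Appendix~E).

\begin{theorem}\label{thm:tight}
The infimum of $\RLP/\CSM$ over all networks of Section~\ref{sec:model} with $\CSM>0$ is $1-1/\Lambda$. Over those with a common packet length, the infimum lies between $1-1/\Lambda$ and $17/18=0.9444\ldots$.
\end{theorem}

\paragraph*{Comparison with the earlier LPs}
Appendix~F proves the following.

\begin{proposition}\label{prop:dom}
On every acyclic network with unit packet lengths, $\RLP$ is at least the value of Algo~1 and of Algo~2 of \cite{PCF}.
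\end{proposition}

\subsection{Extensions and Limits}

An edge that Eve cannot reach is modelled by $\varepsilon_e=1$. The results therefore also hold when her edge must belong to a given subset of $\E$. If relays have private randomness, $\RLP$ remains achievable, but the outer bound no longer applies. We make no claim about an eavesdropper on several edges at once.

\section{Evaluation}\label{sec:eval}

The following comparisons can be checked by hand. Packet lengths are one, and the constraints of Algo~1 and Algo~2 are those recalled in Appendix~F.

\begin{itemize}
\item \emph{Algo~1 has no constant guarantee.} Take a two-hop line with $(\delta_1,\varepsilon_1)=(0,x)$ and $(\delta_2,\varepsilon_2)=(1-x,1)$, where $0<x<1$. The triple $R=x$, $y=(1,x)$, $k=0$ satisfies (C1)--(C3) and meets the min-cut, so $\RLP=\CSM=x$. In Algo~1 both edges deliver random packets at the same rate $K$. Its constraints give $(1-x)(R+K)\le K$ and $R+K\le x$, so $R\le x^2$.

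\item \emph{Algo~2 can lose half of the capacity.} Join Alice to a relay by two edges with $\delta=\varepsilon=0$, and the relay to Bob by one edge with $(\delta,\varepsilon)=(0,1)$. The triple $R=1$, $y=(1,1,1)$, $k=0$ shows that $\RLP=\CSM=1$. In Algo~2, the message on each first-hop edge must be covered by key that reaches Bob through the other one. The last edge thus carries at least as much key as message, so $R\le1/2$. This is the key-cancellation effect of \cite{CHK}.

\item \emph{The guarantee improves for reliable edges.} We have $c_e\le\delta_e/(4(1-\delta_e))$. If all $\delta_e\le0.1$, Theorem~\ref{thm:main} gives $\RLP\ge\frac{72}{73}\CSM$, whatever the topology and Eve's erasure probabilities.
\end{itemize}

\section{Appendix}

The parts below prove: A)~achievability; B)~the outer bound; C)~the lower bounds of Theorem~\ref{thm:main}, and Theorem~\ref{thm:exact}; D)~an inequality used in part~C; E)~tightness; F)~the comparison with \cite{PCF}.

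\subsection{Achievability of Algo K}

Fix a small $\eta>0$ and let $N\to\infty$. ``With high probability'' (w.h.p.) means with failure probability exponentially small in $N$. We use repeatedly that a uniform $a\times b$ matrix over $\F_q$ has rank $a$ except with probability at most $q^{a-b}$.

\paragraph*{Batches}
A \emph{batch} of rate $x$ on $e$ delivers $\lceil xN/L_e\rceil$ packets in one of the two modes. It has a reserved window of $(1+\eta)xN/(L_e(1-\delta_e))+O(1)$ slots, which suffices w.h.p.\ by the Chernoff bound. If it does not suffice, the protocol is abandoned. Idle slots carry zeros.

\begin{lemma}\label{lem:pipe}
Fix $T\ge1$. Consider a protocol with random public coefficients that runs a fixed number of batches one after another, with total rate at most $TL_e(1-\delta_e)$ on each edge $e$. Let its message consist of $\ell$ symbols, with $\ell/(TN)\to\rho$. Suppose that w.h.p.\ the coefficients and $\Omega$ are such that, given them, Bob decodes correctly and $W$ is independent of Eve's observation on each single edge. Then $\CSM\ge\rho/(1+\eta)$.
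\end{lemma}
\begin{IEEEproof}
By averaging, fix coefficients for which the bad values of $\Omega$ have exponentially small probability $\pi$. The error probability is at most $\pi$. By \eqref{eq:omega}, the leakage is at most $\pi\ell$.

Let $\beta$ be the number of batches. Divide time into $P+\beta-1$ frames of $(1+\eta)TN+O(1)$ slots. On each edge, a frame has room for disjoint windows for all batches of that edge. Run $P$ independent copies of the protocol, with batch $j$ of copy $i$ in frame $i+j-1$. Errors and leakages at most add up. Let $N\to\infty$ and then $P\to\infty$.
\end{IEEEproof}

\paragraph*{The protocol}
Take a feasible point with $R>8\eta$. By moving flow on cycles from $m$ to $r$, we may assume that the support of $m$ is acyclic. Fix an integer $T\ge|\V|(R+\max_ez_e)/\eta$, and put
\[
\mu=\lfloor N(R-2\eta)\rfloor,\qquad \ell=\lfloor TN(R-8\eta)\rfloor .
\]
Every node other than $s$ keeps the list of all symbols delivered to it so far. Each symbol of each new packet that it sends is the inner product of its current list with an independent uniform coefficient vector. Round $b=1,\dots,T$ has three steps.
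\begin{enumerate}
\item \emph{Mixing.} Each edge in turn runs a fresh batch of rate $k_e$ and an ARQ batch of rate $r_e$. Alice's new packets are independent and uniform.
\item \emph{Steering.} The nodes take turns in a topological order of the support of $m$. Each runs an ARQ batch of rate $m_e$ on every outgoing edge $e$. Let $U_b$ be the vector of Alice's symbols in this phase.
\item Bob computes $M_b\in\F_q^\mu$ by applying an independent uniform matrix to his list. We regard this as one more batch, delivered to nobody.
\end{enumerate}
Bob outputs $\Pi M$, where $M=(M_1,\dots,M_T)$ and $\Pi$ is an independent uniform $\ell\times T\mu$ matrix.

Since steering uses only ARQ, $M_b=\Phi_bU_b+\Psi_b$, where the matrix $\Phi_b$ depends only on the coefficients. The vector $\Psi_b$ is a linear function of Alice's earlier symbols, and she can compute it from the feedback when the phase begins.

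Alice encodes as follows. She first draws a target $M$ uniformly among the solutions of $\Pi M=W$. In round $b$ she draws $U_b$ uniformly among the solutions of $\Phi_bU_b+\Psi_b=M_b$. If $\Pi$ or some $\Phi_b$ is not onto, she sends only zeros.

Suppose these maps are onto, and condition on the coefficients and on an $\Omega$ for which all windows suffice. Then Bob outputs $W$. The target $M$ is uniform, so $M_b$ is uniform and independent of everything sent before steering phase $b$. Hence $U_b$ has the same two properties. It follows that \emph{the vector $U$ of all symbols of Alice's new packets is uniform}. Both $M$ and Eve's symbols are linear functions of $U$, with matrices determined by the coefficients and $\Omega$. It remains to bound the ranks of these matrices.

\paragraph*{A rank bound}
Fix $\Omega$ and a sequence of $\beta$ batches. Let Alice's symbols $U$ be uniform and independent of the coefficients, and let the other nodes act as above, starting from lists of zeros. Mark a fixed set of the generated symbols, and write the vector of marked symbols as $AU$.

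A node other than $s$ is \emph{silent} while its list is zero. Alice is never silent. A \emph{history} is a sequence of silent sets, one after each batch, that can occur. Silent sets only shrink, so there are at most $(\beta+1)^{|\V|}$ histories. The \emph{weight} of a history is the number of symbols that are generated by a non-silent node and are either marked or delivered to a node that is still silent after that batch.

\begin{lemma}\label{lem:rank}
If every history has weight at least $\omega$, then
$\Pr\{\rank A<\omega-\eta N\}\le(\beta+1)^{|\V|}q^{-\eta N}$.
\end{lemma}
\begin{IEEEproof}
If a given history occurs and $AU=0$, then every symbol counted in its weight comes from a non-silent node and equals zero. A symbol from a non-silent node is uniform given all earlier symbols. This event therefore has probability at most $q^{-\omega}$. Summing over histories,
\[
\mathbb{E}\,q^{-\rank A}=\Pr\{AU=0\}\le(\beta+1)^{|\V|}q^{-\omega}.
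\]
Now apply Markov's inequality.
\end{IEEEproof}

\paragraph*{The maps $\Phi_b$ are onto}
Apply Lemma~\ref{lem:rank} to one steering phase, with all earlier symbols set to zero, and mark the symbols delivered to Bob. Given a history, let $B$ be its last silent set together with $d$. A node sends only after it has finished receiving, so a node outside $B$ is non-silent when it sends. Thus all symbols on edges entering $B$ are counted, and the weight is at least $Nm(B)\ge NR$.

So w.h.p.\ the map from $U_b$ to Bob's new symbols has rank at least $N(R-\eta)$. Composing it with an independent uniform matrix of $\mu\le N(R-2\eta)$ rows gives $\Phi_b$, which is therefore onto w.h.p.

\paragraph*{Secrecy}
By the Chernoff bound, w.h.p.\ all windows suffice and the following holds in every round on every edge $e$. The distinct packets that Eve hears contain between $N(z_e-\eta)$ and $N(z_e+\eta)$ symbols, and at least $N(\gamma_ek_e-\eta)$ of these symbols are undelivered.

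Fix such an $\Omega$ and an edge $e=(u,v)$. Let $Z$ be the vector of Eve's symbols. Apply Lemma~\ref{lem:rank} to the whole protocol, marking $M$ and $Z$. In any history, at least $T-|\V|$ rounds have a silent set that stays constant throughout the round. Consider such a round, with silent set $B$. The symbols delivered into $B$, together with $M_b$ if $d\notin B$, contribute to the weight at least
\[
Ny(B)+\mu\ind{d\notin B}\ge N(\sigma(B)+R-2\eta)-1 .
\]
There are three cases.
\begin{itemize}
\item If $u\in B$, then $\sigma(B)\ge z_e$ by (C1).
\item If $u\notin B$ and $v\in B$, then $\sigma(B)\ge w_e$ by (C2). Eve's undelivered symbols add at least $N(\gamma_ek_e-\eta)$.
\item If $u,v\notin B$, then $\sigma(B)\ge0$. Eve's symbols add at least $N(z_e-\eta)$.
\end{itemize}
In each case the round has weight at least $N(R+z_e-4\eta)$ for large $N$. Regard $M$ and $Z$ as linear maps of $U$. Then w.h.p.
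\begin{align*}
\dim M(\ker Z)&=\rank(M,Z)-\rank Z\\
&\ge(T-|\V|)N(R+z_e-4\eta)-\eta N-TN(z_e+\eta)\ \ge\ TN(R-7\eta).
\end{align*}
Hence w.h.p.\ $\Pi$ maps $M(\ker Z)$ onto $\F_q^\ell$. In particular $\Pi$ is onto. Given $Z$, the vector $U$ is uniform on a coset of $\ker Z$, so $W=\Pi M$ is uniform and independent of $Z$.

A union bound over $e$ and Lemma~\ref{lem:pipe} give $\CSM\ge(R-8\eta)/(1+\eta)$. Letting $\eta\to0$ proves $\RLP\le\CSM$. \hfill$\blacksquare$

\subsection{Proof of the Outer Bound}

Take a sequence of codes that achieves a rate $R$. Bob's decoder may also use $S^n$. We drop the superscript $n$ and write $\bar H(\cdot\mid\cdot)=\frac1nH(\cdot\mid\cdot,\Omega)$.

\paragraph*{A chain rule}
Order the channel uses $\tau=(i,e)$ lexicographically. The input $X_\tau$ is a function of $W$, $U_0$ and the earlier indicators $\Omega^{<\tau}$. Let $\Oc$ be a collection of output sequences $Y_f$, $Z_f$, and let $\Oc^{<\tau}$ be its part before $\tau$. Define
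\[
h_e(\Oc)=\frac1n\sum_{\tau\text{ on }e}H(X_\tau\mid\Oc^{<\tau},\Omega^{<\tau}),
\]
and define $h_e(\Oc,W)$ in the same way with $W$ added to the conditioning. These quantities lie in $[0,L_e]$ and do not increase when $\Oc$ is enlarged.

Let $\pi_e(\Oc)$ be the probability that $\Oc$ reveals a given transmission on $e$. It equals $1-\delta_e$, $1-\varepsilon_e$, $1-\delta_e\varepsilon_e$ or $0$, according to whether $\Oc$ contains only $Y_e$, only $Z_e$, both or neither. The indicators from $\tau$ onwards are independent of $(W,X_\tau,\Oc^{<\tau},\Omega^{<\tau})$. The chain rule therefore gives
\begin{equation}
\bar H(\Oc)=\sum_e\pi_e(\Oc)h_e(\Oc),\qquad
\bar H(\Oc\mid W)=\sum_e\pi_e(\Oc)h_e(\Oc,W).\label{eq:chain}
\end{equation}

\paragraph*{The triple}
Put $y_e=\bar H(Y_e)=(1-\delta_e)h_e(Y_e)\le L_e(1-\delta_e)$. By \eqref{eq:chain},
\[
y_e\le\bar H(Y_e,Z_e)=(1-\delta_e\varepsilon_e)h_e(Y_e,Z_e)\le(1+\gamma_e)y_e .
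\]
So we may choose $k_e\in[0,y_e]$ with $\bar H(Y_e,Z_e)=y_e+\gamma_ek_e$. Define $w_e,z_e$ by \eqref{eq:wz}. Then
\begin{equation}
\bar H(Z_e)=(1-\varepsilon_e)h_e(Z_e)\ge(1-\varepsilon_e)h_e(Y_e,Z_e)=(1-\alpha_e)(y_e+\gamma_ek_e)=z_e.\label{eq:z}
\end{equation}
By secrecy and \eqref{eq:omega}, it follows that
\begin{equation}
\bar H(Z_e\mid W)\ge z_e-o(1),\qquad \bar H(W,Z_e)\ge R+z_e-o(1).\label{eq:sec}
\end{equation}

Fix $B$. Let $C$ be the set of edges entering $B$, and let $Y_C=(Y_f)_{f\in C}$, so that $\bar H(Y_C)\le y(B)$. The nodes of $B$ have no private randomness. By induction on time, everything they send or receive is a function of $(Y_C,\Omega)$. If $d\in B$, Fano's inequality thus gives $\bar H(W\mid Y_C)=o(1)$.

\paragraph*{Condition (C1)}
Let $u\in B$. Then $Z_e$ is a function of $(Y_C,\Omega)$, so $z_e\le y(B)$ by \eqref{eq:z}. If also $d\in B$, then \eqref{eq:sec} gives $R+z_e\le y(B)+o(1)$.

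\paragraph*{Condition (C2)}
Let $d\in B$ and $e\in C$. Then
\[
R+z_e-o(1)\le\bar H(Y_C,Z_e)\le\bar H(Y_e,Z_e)+\sum_{f\in C\setminus\{e\}}y_f=y(B)+\gamma_ek_e .
\]
This says that $w_e\le\sigma(B)+o(1)$. By Lemma~\ref{lem:cut}, no other case is needed.

\paragraph*{Condition (C3$'$)}
Let $d\in B$, and put $\kappa^B_f=(1-\delta_f)h_f(Y_C,W)$ for $f\in C$. By \eqref{eq:chain} and Fano's inequality,
\[
\sum_{f\in C}\kappa_f^B=\bar H(Y_C\mid W)\le y(B)-R+o(1).
\]
For $e\in C$, adding $Z_e$ to the collection $Y_C$ multiplies $\pi_e$ by $1+\gamma_e$ and increases no $h_f$. Hence
\[
z_e-o(1)\le\bar H(Y_C,Z_e\mid W)\le\sum_{f\in C}\kappa_f^B+\gamma_e\kappa_e^B\le\sigma(B)+\gamma_e\kappa_e^B+o(1).
\]

There are finitely many variables and they are bounded. Passing to a convergent subsequence removes the $o(1)$ terms. The same compactness lets $R$ tend to $\CSM$, which proves Theorem~\ref{thm:outer}. \hfill$\blacksquare$

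\subsection{From the Outer Bound to the LP}

Assume $\CSM>0$, and take the triple of Theorem~\ref{thm:outer}. By (C3$'$), all surpluses are nonnegative. For $v\ne s$ let
\[
\lambda(v)=\min\{\sigma(B):v,d\in B\},
\]
and let $B_v$ attain the minimum. By (C2), $w_e\le\lambda(v)$ for $e\in I_v$.

\paragraph*{Normalization}
With $y$ fixed, lowering $k_e$ does not increase $z_e$, so it preserves (C1) and (C3$'$). For each $e=(u,v)$, lower $k_e$ to the least nonnegative value for which $w_e\le\lambda(v)$. This also preserves (C2). Call $e$ \emph{active} if now $k_e>0$. An active edge has $c_e>0$ and $w_e=\lambda(v)$. In particular $\gamma_e>0$ and $0<\alpha_e<1$.

For an active $e=(u,v)$ we have $z_e=\sigma(B_v)+\gamma_ek_e>\sigma(B_v)$. By (C1), $u\notin B_v$, so $e$ enters $B_v$. Then (C3$'$) gives $k_e\le\kappa_e^{B_v}$. Summing over the active edges into $v$,
\begin{equation}
\sum_{e\in I_v}k_e\le\lambda(v),\qquad\text{and so}\qquad k_e\le w_e=\lambda(v)\ \text{ for active }e\in I_v.\label{eq:active}
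\end{equation}

\paragraph*{Proof of Theorem~\ref{thm:exact}}
Let $C$ be a minimal separating edge set, and let $B$ be the set of nodes that cannot be reached from $s$ without using $C$. By minimality, $C$ is exactly the set of edges entering $B$. Its active edges all end at one node $v\in B$, so \eqref{eq:active} gives $k(B)\le\lambda(v)\le\sigma(B)$. Thus $\sum_{e\in C}(y_e-k_e)\ge R$. Every separating set contains a minimal one, so (C3) holds and $\RLP\ge R=\CSM$. \hfill$\blacksquare$

\paragraph*{Rounding}
For a general network and $0\le\Delta\le R$, keep $y$ and put
\[
R'=R-\Delta,\qquad k'_e=(k_e-\Delta/c_e)^+\ \text{ on active edges},\qquad k_e'=0\ \text{ elsewhere}.
\]
The surplus rises by $\Delta$ at each $B\ni d$ and is otherwise unchanged. No $z_e$ rises, and each $w_e$ rises by at most $\Delta$. So $(R',y,k')$ satisfies (C1) and (C2). If it also satisfies (C3), then $\RLP\ge R-\Delta$.

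Suppose that (C3) fails at $B$. Unprimed quantities refer to the normalized triple, and we write $\sigma=\sigma(B)$. Let $J$ be the set of edges entering $B$ with $k'_e>0$, and let $D=\sum_Jk_e-\sigma$. The failure means $\sum_Jk'_e>\sigma+\Delta$. Together with $R=y(B)-\sigma$, this gives
\begin{equation}
D>\Delta\Bigl(1+\sum_J\frac1{c_e}\Bigr),\qquad R\ge D+\sum_J(y_e-k_e).\label{eq:fail}
\end{equation}
By \eqref{eq:active}, $0<k_e\le w_e\le\sigma$ for $e\in J$. Since $D>0$, we have $|J|\ge2$ and $\sigma>0$. We show that \eqref{eq:fail} is impossible for two choices of $\Delta$.

\paragraph*{The choice $\Delta=Rc/(2+c)$, with $c=\max_ec_e$}
Since $J$ is nonempty, $c>0$. Then \eqref{eq:fail} gives $R\ge D>\Delta(1+2/c)=R$, a contradiction. This proves the last claim of Theorem~\ref{thm:main}.

\paragraph*{The choice $\Delta=R/\Lambda$}
The relations that we use are homogeneous in the rates, so we scale them to make $\sigma=1$. For $e\in J$ put
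\[
\theta_e=\frac1{\gamma_e}=\frac{\alpha_e}{c_e},\qquad
\nu_e=\frac{c_e}{1-\alpha_e},\qquad\text{so that}\quad\frac1{c_e}=\theta_e+\frac1{\nu_e},
\]
and let $\Theta=\sum_J\theta_e$. From $(1-\alpha_e)y_e=w_e+c_ek_e\ge(1+c_e)k_e$ we get
\[
y_e-k_e\ge k_e\frac{c_e+\alpha_e}{1-\alpha_e}=k_e(1+\theta_e)\nu_e .
\]
Condition (C3$'$) gives $\sum_J\kappa_e^B\le1$ and
\[
k_e-\kappa^B_e\le\theta_e(1-w_e)\le\theta_e(1-k_e).
\]
So the hypotheses of Lemma~\ref{lem:ineq} below hold. By the second inequality in \eqref{eq:fail}, the Cauchy--Schwarz inequality and that lemma,
\begin{align*}
R\Bigl(1+\sum_J\frac1{c_e}\Bigr)
&\ge\Bigl(D+\sum_Jk_e(1+\theta_e)\nu_e\Bigr)\Bigl(1+\Theta+\sum_J\frac1{\nu_e}\Bigr)\\
&\ge\Bigl(\sqrt{D(1+\Theta)}+\sum_J\sqrt{k_e(1+\theta_e)}\Bigr)^2\ \ge\ \Lambda D .
\end{align*}
This contradicts the first inequality in \eqref{eq:fail}. Hence $\RLP\ge(1-1/\Lambda)\CSM$, which completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

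\subsection{The Inequality Behind the Constant}

\begin{lemma}\label{lem:ineq}
For $i$ in a finite set, let $0<k_i\le1$ and $\theta_i,\kappa_i\ge0$. Suppose that $\sum_i\kappa_i\le1$, that $k_i-\kappa_i\le\theta_i(1-k_i)$ for all $i$, and that $D=\sum_ik_i-1>0$. Then, with $\Theta=\sum_i\theta_i$,
\[
\sqrt{1+\Theta}+\frac1{\sqrt D}\sum_i\sqrt{k_i(1+\theta_i)}\ \ge\ \sqrt\Lambda .
\]
\end{lemma}
\begin{IEEEproof}
\emph{Reduction to a vertex.} Since $\sum_i\kappa_i\le1<\sum_ik_i$, there are $t_i\in[\min\{\kappa_i,k_i\},k_i]$ with $\sum_it_i=1$. They satisfy $0\le k_i-t_i\le\theta_i(1-k_i)$. The left side of the claim increases with each $\theta_i$, so we may lower the $\theta_i$ until $k_i-t_i=\theta_i(1-k_i)$. Then
\[
k_i(1+\theta_i)=t_i+\theta_i,\qquad D=\sum_i(k_i-t_i)=\sum_i\frac{\theta_i(1-t_i)}{1+\theta_i}.
\]
Put $\rho=(\sqrt\Lambda-\sqrt{1+\Theta})^+$. It suffices to show that, for these fixed $\theta_i$ and every probability vector $t$,
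\[
\Bigl(\sum_i\sqrt{t_i+\theta_i}\Bigr)^2-\rho^2\sum_i\frac{\theta_i(1-t_i)}{1+\theta_i}\ge0 .
\]
The square expands into linear terms and geometric means, so the left side is concave in $t$. We may therefore take $t$ to be a vertex, say $t_1=1$.

From now on, sums exclude the index $1$. Put
\[
x_i=\sqrt{\theta_i},\qquad X=\sum_ix_i,\qquad \xi=\Bigl(\sum_ix_i^2\Bigr)^{1/2},\qquad G=\sum_i\frac{x_i^2}{1+x_i^2}.
\]
At the vertex, the left side is at least $(1+X)^2-\rho^2G$, and $\Theta\ge\xi^2$. The case $\xi=0$ is trivial. So it is enough to prove, for $\xi>0$, that
\begin{equation}
g:=\sqrt{1+\xi^2}+\frac{1+X}{\sqrt G}\ge\sqrt\Lambda.\label{eq:g}
\end{equation}

\emph{Two easy cases.} We have $G\le X/2$, so $(1+X)/\sqrt G\ge2\sqrt2$. If $\xi\ge1$, this gives $g\ge3\sqrt2=\sqrt{18}$. If $\xi<1$ and $X\ge3$, then $G\le\xi^2<1$ and $g>5$. In both cases \eqref{eq:g} holds.

\emph{The case $\xi<1$, $X<3$.} Let $P=\sum_{i<j}x_ix_j=(X^2-\xi^2)/2$. For $a,b\ge0$ with $ab\le1$,
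\[
\frac2{1+ab}-\frac1{1+a^2}-\frac1{1+b^2}=\frac{(a-b)^2(1-ab)}{(1+ab)(1+a^2)(1+b^2)}\ge0 .
\]
Since $x_ix_j\le\xi^2/2<1$ for $i\ne j$, we obtain
\[
(1+\xi^2)G-\xi^2=\sum_{i<j}x_i^2x_j^2\Bigl(\frac1{1+x_i^2}+\frac1{1+x_j^2}\Bigr)
\le\sum_{i<j}\frac{2x_i^2x_j^2}{1+x_ix_j}\le\frac{2\xi^2P}{2+\xi^2}.
\]
Also $X-\xi=2P/(X+\xi)\ge P/2$, so
\[
(1+X)^2=(1+\xi)^2+2(X-\xi)+2P\ge(1+\xi)^2+3P .
\]
The inequality $2/(2+\xi^2)\le3/(1+\xi)^2$ is equivalent to $(\xi-2)^2\ge0$. Combining these three facts,
\[
\frac{(1+\xi^2)G}{\xi^2}\le1+\frac{2P}{2+\xi^2}\le1+\frac{3P}{(1+\xi)^2}\le\frac{(1+X)^2}{(1+\xi)^2}.
\]
Hence $g\ge\sqrt{1+\xi^2}\,(2+1/\xi)$. Finally, H\"older's inequality for three factors gives
\[
(1+\xi^2)(2+1/\xi)(2+1/\xi)\ge\bigl(\sqrt[3]{1\cdot2\cdot2}+\sqrt[3]{\xi^2\xi^{-1}\xi^{-1}}\bigr)^3=\Lambda,
\]
which proves \eqref{eq:g}.
\end{IEEEproof}

\subsection{Tightness on Triangle Networks}

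Take a relay $u$ and edges $1=(s,d)$, $2=(s,u)$, $3=(u,d)$, with $c_1,c_2>0$ and $\varepsilon_3=1$. Write $\hat y_i=L_i(1-\delta_i)$. For $i=1,2$ put
\[
\hat k_i=\frac{(1-\alpha_i)\hat y_i}{1+c_i},\qquad a_i=\hat y_i-\hat k_i,\qquad\text{so that}\quad(1-\alpha_i)a_i=\varepsilon_i\hat k_i .
\]
We will choose the parameters so that
\begin{equation}
\hat k_2=(1+\gamma_1)\hat k_1,\qquad\hat y_3=a_2+\hat k_1.\label{eq:match}
\end{equation}
Let $R_0=\hat y_1+a_2$.

\paragraph*{The capacity is at least $R_0$}
Randomness shared by Alice and the relay will mask message packets on the direct edge. The use of such common randomness on the triangle is due to Czap, Prabhakaran, Diggavi and Fragouli \cite{triangle,three}. We give a direct proof for the parameters that we need.

Split the message into three parts $W_1,W_2,W_3$, of the sizes of the batches that carry them. All matrices below are independent, uniform and public.
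\begin{enumerate}
\item Alice sends uniform packets in a fresh batch of rate $\hat k_2$ on edge~2. Let $K$ be the vector of delivered symbols.
\item She sends $W_1+AK$ in an ARQ batch of rate $(1-\eta)a_2$ on edge~2. The relay recovers $W_1$.
\item She runs a fresh batch of rate $(1-\eta)\hat k_1$ on edge~1. Its $i$-th transmission is the first undelivered packet of $W_2$ plus a new pad $A_iK$. Let $K'$ be the vector of the pads of the delivered packets. The relay computes $K'$ from $K$ and the feedback.
\item She sends $W_3+A'K'$ in an ARQ batch of rate $(1-2\eta)a_1$ on edge~1.
\item The relay sends $W_1$ and $K'$, padded with zeros, in an ARQ batch of rate $\hat y_3$ on edge~3.
\end{enumerate}
Bob recovers all three parts. The counts below hold w.h.p., up to an arbitrarily small multiple of $N$.

On edge~3 Eve sees nothing. On edge~2 she misses $\varepsilon_2\hat k_2N$ symbols of $K$, and she hears $(1-\eta)\varepsilon_2\hat k_2N$ symbols in step~2. The corresponding submatrix of $A$ has full row rank w.h.p. The pads that she meets in step~2 are then uniform given her observation in step~1.

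On edge~1, the pads of step~3 that belong to delivered or overheard packets contain $(1+\gamma_1)(1-\eta)\hat k_1N=(1-\eta)\hat k_2N$ symbols. W.h.p.\ they are linearly independent functions of $K$, and so are jointly uniform. The delivered packets that Eve misses account for $(1-\eta)\varepsilon_1\hat k_1N$ symbols of $K'$. She hears $(1-2\eta)\varepsilon_1\hat k_1N$ symbols in step~4, so the corresponding submatrix of $A'$ has full row rank w.h.p. The pads of all the symbols that she hears are then jointly uniform.

In each case her observation is independent of the message. Lemma~\ref{lem:pipe} with $T=1$ and $\eta\to0$ gives $\CSM\ge a_2+\hat k_1+a_1=R_0$.

\paragraph*{The LP falls short of $R_0$}
Let $(R,y,k)$ be feasible. Apply (C2) to edge~1 and $\{d\}$, (C2) to edge~2 and $\{u,d\}$, and (C3) to $\{u,d\}$. Using $y\le\hat y$ and $\alpha_i\hat y_i+c_i\hat k_i=a_i$, we get
\begin{align*}
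R&\le\hat y_3+\alpha_1\hat y_1+c_1k_1=R_0+c_1(k_1-\hat k_1),\\
R&\le\hat y_1+\alpha_2\hat y_2+c_2k_2=R_0+c_2(k_2-\hat k_2),\\
R&\le\hat y_1+\hat y_2-k_1-k_2=R_0-\hat k_1-(k_1-\hat k_1)-(k_2-\hat k_2).
\end{align*}
Adding these with weights $1/c_1$, $1/c_2$ and $1$ gives $\RLP\le(1-1/Q)R_0\le(1-1/Q)\CSM$, where
\[
Q=\Bigl(1+\frac1{c_1}+\frac1{c_2}\Bigr)\frac{R_0}{\hat k_1}
=\Bigl(1+\frac1{c_1}+\frac1{c_2}\Bigr)\Bigl(\frac{1+c_1}{1-\alpha_1}+\frac{(1+\gamma_1)\varepsilon_2}{1-\alpha_2}\Bigr).
\]

\paragraph*{Choice of parameters}
Fix $\varepsilon_2\in(0,1)$. The ratio $\hat k_2/L_2$ is a positive continuous function of $\delta_2\in[0,1)$ that tends to $0$ as $\delta_2\to1$. So if $(1+\gamma_1)\hat k_1/L_2\to0$, the first equation of \eqref{eq:match} can be solved with $\delta_2\to1$. Then $\alpha_2\to0$ and $c_2\to\varepsilon_2$. The second equation is met by choosing $L_3$ and $\delta_3$.

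For unequal packet lengths, let $\theta=4^{-1/3}$ and take
\[
L_1=1,\qquad\delta_1=\frac{1+2\theta}{(1+\theta)^2},\qquad\varepsilon_1=\frac{1+\theta}{1+2\theta},\qquad\varepsilon_2=\frac{\sqrt\theta}{1+\theta},\qquad L_2\to\infty .
\]
Then $\alpha_1=\theta/(1+2\theta)$, $c_1=1/(1+2\theta)$ and $\gamma_1=1/\theta$. Therefore
\[
Q\to(1+\theta)(2+\theta^{-1/2})^2=\Lambda .
\]

For a common packet length, take $\delta_1=1-x$, $\varepsilon_1=1-2x$ and $\varepsilon_2=1/2$, and let $x\to0$. Then $\hat k_1\to0$ and $\hat y_3\to0$, so \eqref{eq:match} can be met without changing any packet length. Since $\alpha_1\to1/3$, $c_1\to2/3$ and $\gamma_1\to2$,
\[
Q\to\bigl(1+\tfrac32+2\bigr)\bigl(\tfrac52+\tfrac32\bigr)=18 .
\]
Together with Theorem~\ref{thm:main}, this proves Theorem~\ref{thm:tight}. \hfill$\blacksquare$

\subsection{Comparison with Algo 1 and Algo 2}

The variable called $k_e$ in \cite{PCF} counts packets before MDS expansion, and equals $(1+\gamma_e)k_e$ in our notation. With this change, both LPs have a message flow $m$ of value $R$, random-packet rates $s_e=r_e+k_e$, and the constraints $y_e=m_e+s_e\le1-\delta_e$. At each relay $u$ they require
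\begin{equation}
\sum_{e\in I_u}s_e\ge\sum_{e\in O_u}(s_e+\gamma_ek_e),\label{eq:node}
\end{equation}
with equality in Algo~1. The security constraint of Algo~1 is $w_e\le\sum_{f\in I_d}s_f$. Algo~2 writes the vector $(s_e)$ as a weighted sum of paths that start at Alice. Its security constraint is $w_e\le s_e+K_{-e}$, where $K_{-e}$ is the weight of the paths that end at Bob and avoid $e$.

Take a feasible point of either LP. Edges from whose head Bob cannot be reached carry no message. We set their variables to zero and truncate the paths accordingly, which preserves \eqref{eq:node} and the security constraints. In particular, no edge leaving Bob is now used. For a point of Algo~1, \eqref{eq:node} gives a path decomposition, and $\sum_{f\in I_d}s_f\le s_e+K_{-e}$. So it suffices to treat a point of Algo~2.

Let $d\in B$. Since $m(B)\ge R$, we have $\sigma(B)\ge r(B)+k(B)$, which gives (C3). It also shows that $\sigma(B)$ is at least the total weight of the paths that visit $B$. Unused edges have $w_e=z_e=0$, so consider a used edge $e=(u,v)$.

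If $u$ or $v$ lies in $B$, then the paths through $e$ and the paths to Bob that avoid $e$ all visit $B$. Hence $\sigma(B)\ge s_e+K_{-e}\ge w_e$, which gives (C2). If $u\in B$, the paths that end at $u$ form a third family visiting $B$, disjoint from the other two. By \eqref{eq:node} its weight is at least $\gamma_ek_e$, so $\sigma(B)\ge z_e$.

Finally, let $u\in B$ and $d\notin B$. The message paths through $e$, the random-packet paths through $e$, and the random-packet paths ending at $u$ all visit $B$. Thus $\sigma(B)\ge m_e+s_e+\gamma_ek_e\ge z_e$. So (C1) holds as well, and Lemma~\ref{lem:cut} proves Proposition~\ref{prop:dom}. \hfill$\blacksquare$

\end{document}
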